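# Joint Decisions Are Learnable

Claude

*Autonomous unpublished manuscript*

## A Vapnik–Chervonenkis Theory for Arbitrarily Coupled Prediction and Optimization

In many applications, outcomes are predicted one data point at a time, but decisions are made across all points together. Existing guarantees for learning such decisions rely on many independent copies of the whole problem, or on weak coupling between the points. We show that neither is needed when the points are independent and identically distributed. For discrete decisions, empirical costs converge uniformly to true costs, under every distribution and every feasible set, if and only if the level sets of the predictive models have finite VC dimension. For linear models with $p$ features and $N$ binary decisions, the worst-case rate is $\sqrt{p/N}+N^{-1/4}$, up to logarithms. The second term is the price of coupling, and end-to-end training pays it even with three features. We then show that a single predictor, trained without knowledge of the constraints, competes with the best model in hindsight on every joint problem. For linear models, its regret is minimax optimal up to logarithms. In contrast, every method that fixes its weights at training time can have regret bounded away from zero.

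*Key words:* joint prediction and optimization, coupling constraints, VC dimension, omniprediction, isolation lemma

## 1. Introduction

A firm may forecast each customer separately, but it seldom acts on each customer separately. Retention offers share a budget, service visits share a vehicle, and projects exclude one another. Loke et al. (2020) make this the first tenet of their framework of decision-driven regularization (DDR): the decision is one vector, chosen from a feasible set that spans the whole dataset. They also identify *cost function ambiguity*. The true outcomes are unknown, so a decision must be valued with either observed or predicted outcomes, and both are in error.

Together, these observations pose a statistical problem. If the dataset is a single optimization instance, the empirical cost of a model is no longer an average of independent terms. Changing one data point can reverse every decision. The consistency theorem of Loke et al. assumes a convergence condition on the cost, which they leave to be checked for each loss, cost function and feasible set.

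This leaves two basic questions. When can the empirical cost of a learned joint decision be trusted? And must the learner know the allocation problem in order to do well on it? We answer both for arbitrary discrete feasible sets, without assuming that the predictive model is correct.

### 1.1. Earlier Guarantees for Prediction and Optimization

In the framework of Elmachtoub and Grigas (2022), each observation is a complete optimization instance. El Balghiti et al. (2019) and Hu et al. (2022) prove generalization and regret bounds that vanish as the number of instances grows. A joint decision supplies one instance.

The closest guarantees for a single instance are those of Gupta and Rusmevichientong (2021) and Gupta et al. (2024). Their uniform bounds require *weak coupling*: the problem must separate once a few variables are fixed or a few constraints are removed. Gupta et al. allow fixed features and policies that use the noisy outcomes, so their results and ours do not contain each other. We assume identically distributed points and remove the restriction on coupling.

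A third stream studies *omnipredictors*, which serve many decision problems at once (Gopalan et al. 2022, 2023). Hu et al. (2023) allow constraints on population averages, and Okoroafor et al. (2025) obtain near-optimal rates for individual decisions. Colini Baldeschi et al. (2025) treat combinatorial problems, using many complete instances and a predictor fitted to a given problem and a finite family of rules. Our forecasting algorithm is taken from this stream. The new step is to show that its pointwise guarantees survive arbitrary coupling.

Finally, smoothed analysis bounds the number of Pareto-optimal solutions of general binary programs when the coefficients have bounded densities (Beier and Vöcking 2004, Röglin and Teng 2009). We need a count that holds for all distributions. Our argument builds on the injection in Ta-Shma's (2015) proof of the isolation lemma, and on the parametrization of monotone operators by Minty (1962).

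### 1.2. Contributions

1. **A characterization.** A model class has uniformly accurate empirical costs on all joint problems exactly when its level sets have finite VC dimension. Equivalently, it suffices to check the problem of selecting the cheapest half of the points (Theorems 1 and 2).
2. **One predictor for all joint problems.** A predictor trained without the feasible set competes with every model in the class, even one chosen after the outcomes are revealed (Theorem 3). Both findings extend to any finite menu of options per point (Theorem 4).
3. **Matching limits.** The rates for linear models are sharp up to logarithms, and coupling can make end-to-end training polynomially slower than least squares (Theorem 5). No method that outputs fixed weights can match Theorem 3 (Proposition 2).

### Organization of Paper

Section 2 gives the model and the positive results, Section 3 gives the lower bounds, and Section 4 concludes. The proofs are in Appendix A.

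## 2. Learning Joint Decisions

Let $(x_n,\tilde z_n)$, $n\in[N]=\{1,\dots,N\}$, $N\ge2$, be independent draws of features and observed outcomes from a distribution $\mathbb P$, with $|\tilde z_n|\le1$. The true outcomes are $\check z_n=\mathbb E[\tilde z_n\mid x_n]$. We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants, and assume that all suprema are measurable.

**Definition 1 (Joint problem).** A *joint problem of resolution $K$* consists of a nonempty set $\mathcal Y\subseteq\{0,1/K,\dots,1\}^N$, a known cost $c_0:\mathcal Y\to\mathbb R$, and a total order on $\mathcal Y$. All three are fixed before the points are drawn. The cost function is

$$C(y;z)=\frac1N\big(c_0(y)+z^\top y\big).$$

For scores $s\in\mathbb R^N$, the decision $y^*(s)$ is the first minimizer of $C(\cdot\,;s)$ in the given order.

No structure is imposed on $\mathcal Y$ or $c_0$. For binary decisions ($K=1$), the linear term covers any bounded pointwise cost $c(y_n;z_n)$, by taking the rescaled increment $c(1;z_n)-c(0;z_n)$ as the outcome.

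Let $\mathcal F$ be a class of real-valued models. Each $f\in\mathcal F$ induces the decision $y_f=y^*(f(x_1),\dots,f(x_N))$.

**Definition 2 (Level dimension).** The *level dimension* $V$ of $\mathcal F$ is the VC dimension of the sets $\{x:f(x)\le t\}$, $f\in\mathcal F$, $t\in\mathbb R$.

Classes with $V<\infty$ are the classical VC-major classes. Our main example is

$$\mathcal F_p=\{x\mapsto\phi(w^\top x):\ w\in\mathbb R^p,\ \phi\text{ nondecreasing}\}.$$

It has $V=p+1$, and includes linear, logistic and thresholded linear models.

### 2.1. From Empirical Cost to True Cost

**Definition 3 (Ambiguity gap).** The *ambiguity gap* of $\mathcal F$, for a given joint problem and distribution, is

$$\Delta=\mathbb E\sup_{f\in\mathcal F}\big|C(y_f;\tilde z)-C(y_f;\check z)\big|.$$

The gap controls every training method that selects a model from $\mathcal F$, including DDR with tuning parameters chosen on the same data. Consider also *empirical optimization* (EO), which minimizes $C(y_f;\tilde z)$ over $f$. In expectation, its true cost is within $2\Delta$ of the best in the class.

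There is reason to doubt that the gap is small.

**Illustration 1.** Take the nonrandom features $x_n=2^n$ and the scores $wx_n$. Let $\mathcal Y=\{0,1\}^N$ and $c_0(y)=(x^\top y)^2$. Any $y^\circ\in\mathcal Y$ is the unique optimum when $w=-2x^\top y^\circ$. A single weight can therefore fit every pattern of noise. Exponentially many optima also arise with $c_0=0$ and two weights (Kortenkamp et al. 1997).

Our first result shows that sampling the points rules this out, whatever their distribution. Define

$$\varepsilon_N=\Big(\frac{KV\log N}{N}\Big)^{1/4}\ \text{ in general},\qquad \varepsilon_N=\sqrt{\frac{p\log N}{N}}+\Big(\frac{K\log N}{N}\Big)^{1/4}\ \text{ for }\mathcal F_p .$$

**Theorem 1 (Uniform law).** *For every joint problem of resolution $K$ and every distribution, $\Delta\lesssim\varepsilon_N$.*

**Theorem 2 (Characterization).** *For fixed $K$, the following are equivalent.*

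1. *The level dimension of $\mathcal F$ is finite.*
2. *$\Delta\to0$ as $N\to\infty$, uniformly over distributions and joint problems of resolution $K$.*
3. *$\Delta\to0$ uniformly over distributions for the problem with $c_0=0$ and $\mathcal Y=\{y\in\{0,1\}^N:\sum_ny_n=\lfloor N/2\rfloor\}$.*

Thus, if a class generalizes under one cardinality constraint, it generalizes under all constraints.

The proof rests on a count. Call $s\in\mathbb R^N$ *compatible* with block labels $b\in[m]^N$ if $b_n<b_{n'}$ implies $s_n\le s_{n'}$. Let $\mathcal S(b)$ be the set of all decisions $y^*(s)$ with $s$ compatible with $b$.

**Lemma 1 (Packing).** *Let $b$ be uniform on $[m]^N$ and $\lambda\in[0,1/2]$. Let $g_1,\dots,g_m\in[-1,1]$ satisfy $|g_1+\dots+g_j|\le\alpha m$ for all $j$. For every joint problem of resolution $K$,*

$$\mathbb E\sum_{y\in\mathcal S(b)}\ \prod_{n=1}^N(1+\lambda y_ng_{b_n})\ \le\ (KN+1)^{m+1}\Big(1+2\lambda\alpha+\frac{2K}{m}\Big)^N .$$

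The idea is simplest when $K=1$ and $\lambda=0$. Lower each selected score to the bottom of its block, and raise every other score to the top of its block. The decision stays optimal, and the scores now lie on $m+1$ levels. The decision is then determined by the shifted labels $b-y$ and the number of points selected at each level, whatever the values of the levels are. There are only $(m+1)^N$ shifted labelings, against $m^N$ original ones. For a suitable $m$, the average size of $\mathcal S(b)$ is therefore at most $\exp(O(\sqrt{N\log N}))$.

The weights in Lemma 1 let us handle systematic errors as well as noise.

**Proposition 1 (Transfer).** *Let $(x_n,r_n)$ be independent copies of a pair $(x,r_0)$ with $|r_0|\le1$. Suppose that $|\mathbb E[r_0\mathbf 1\{f(x)\le t\}]|\le\alpha$ for all $f\in\mathcal F$ and $t\in\mathbb R$. For every joint problem of resolution $K$,*

$$\mathbb E\sup_{f\in\mathcal F}\frac{|r^\top y_f|}{N}\le2\alpha+O(\varepsilon_N).$$

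An error that averages out on level sets thus averages out on every joint decision that the class can produce.

### 2.2. One Predictor for All Joint Problems

Now let the learner have $T\ge4$ training points from $\mathbb P$. It must choose $\hat y\in\mathcal Y$ for a new batch of $N$ points, of which it sees only the features. Define the *regret* and the *hindsight regret* by

$$\mathrm{Reg}(\hat y)=\mathbb E\,C(\hat y;\tilde z)-\inf_{f\in\mathcal F}\mathbb E\,C(y_f;\tilde z),\qquad \overline{\mathrm{Reg}}(\hat y)=\mathbb E\Big[C(\hat y;\tilde z)-\inf_{f\in\mathcal F}C(y_f;\tilde z)\Big].$$

The second benchmark is the stronger one. It corresponds to exact end-to-end training on the test outcomes.

A *randomized predictor* $h$ returns $\hat z_n=h(x_n,\omega_n)$, with independent seeds $\omega_n$. We write $y_h=y^*(\hat z)$.

**Theorem 3 (Universal predictor).** *There is an algorithm that uses only $\mathcal F$ and the training points, and returns a randomized predictor $h$ with the following properties. For every distribution, every $N$ and $K$, and every joint problem,*

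$$\mathrm{Reg}(y_h)\lesssim\sqrt{\frac{V\log T}{T}},\qquad \overline{\mathrm{Reg}}(y_h)\lesssim\sqrt{\frac{V\log T}{T}}+\varepsilon_N .$$

*The second bound also holds for $\mathbb E\sup_{g\in\mathcal F\cup\{h\}}|C(y_g;\hat z)-C(y_g;\tilde z)|$.*

The class may be arbitrarily misspecified, and $h$ need not be close to the true outcomes. The joint problem is solved only once, at decision time, so its constraints can be changed without retraining. The guarantee is statistical: training keeps $T^{O(V)}$ weights, and we do not claim efficiency for large $V$.

Theorems 1 and 3 also settle cost function ambiguity for this predictor. On all the decisions being compared, the empirical, estimated and true costs agree up to a vanishing error. So does every blend $\mu C(y;\tilde z)+(1-\mu)C(y;\hat z)$ with $\mu\in[0,1]$, which is the form of valuation used in DDR.

### 2.3. Several Options per Data Point

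In the routing experiment of Loke et al. (2020), each point has $d$ options, each with its own outcome. To allow arbitrary coupling in that setting, fix $d\ge2$ and let

$$\mathcal Y\subseteq[d]^N,\qquad\tilde z_n\in[-1,1]^d,\qquad C(y;z)=\frac1N\Big(c_0(y)+\sum_nz_{n,y_n}\Big).$$

Models now take values in $\mathbb R^d$. Let $V$ be the largest level dimension of the classes $\{f_a-f_b:f\in\mathcal F\}$, $a\ne b$.

**Theorem 4 (Finite menus).** *The ambiguity gap tends to zero uniformly over distributions and joint problems if and only if $V<\infty$. In that case, with $\kappa=1/(4d^5+2)$ and constants depending only on $d$,*

$$\Delta=O_d\Big(\Big(\frac{V\log N}{N}\Big)^{\kappa}\Big).$$

*Moreover, one randomized predictor, trained without the joint problem, satisfies*

$$\mathrm{Reg}(y_h)=O_d\Big(\sqrt{\frac{V\log T}{T}}\Big),\qquad\overline{\mathrm{Reg}}(y_h)=O_d\Big(\Big(\frac{V\log T}{T}+\frac{V\log N}{N}\Big)^{\kappa}\Big).$$

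Vector scores cannot be sorted into blocks. The proof replaces the block boundaries by a finite list of price vectors, whose length does not depend on the distribution. We have not optimized $\kappa$.

## 3. The Price of Coupling

We return to the scalar setting of Definition 1.

### 3.1. Sharpness of the Rates

**Theorem 5 (Lower bounds).** *Let $\mathcal F$ be $\mathcal F_p$ or its subclass of linear models. Let $3\le p\le\min\{T,N\}$ and $K\le N/4$. In the worst case over distributions and joint problems of resolution $K$:*

1. *The ambiguity gap satisfies $\Delta\gtrsim\sqrt{p/N}+(K/N)^{1/4}$.*
2. *Every decision rule, even one that knows the joint problem, has*
$$\mathrm{Reg}\gtrsim\sqrt{p/T},\qquad\overline{\mathrm{Reg}}\gtrsim\sqrt{p/T}+\sqrt{p/N}+(K/N)^{1/4}.$$
3. *For $N$ larger than an absolute constant, the EO decision $\hat y$ satisfies*
$$\mathbb E\big[C(\hat y;\check z)-\min_{y\in\mathcal Y}C(y;\check z)\big]\gtrsim(K/N)^{1/4}.$$

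*All three statements hold with $\check z$ linear in the features.*

For these classes, Theorems 1 and 3 are therefore sharp up to logarithms in $p$, $T$, $N$ and $K$. Taking $K=\lfloor N/4\rfloor$ shows that discreteness is needed, since the gap does not vanish over general subsets of $[0,1]^N$.

Part 3 shows that the slow rate damages actual decisions. In a correctly specified linear model, the decision from the least squares fit $\hat z$ has expected excess true cost at most $\mathbb E\|\hat z-\check z\|_1/N\le\sqrt{p/N}$, for every joint problem. Coupling alone can thus make EO polynomially worse. This supports the concern about overfitting that leads DDR to retain a prediction loss.

### 3.2. Methods that Fix Their Weights

DDR, EO and the SPO+ method of Elmachtoub and Grigas (2022) select weights on the training set and then apply them to a new batch. Without coupling, EO used in this way has vanishing regret. With coupling, no method of this form has such a guarantee.

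**Proposition 2 (Fixed weights).** *For every large even $N$, there is a binary joint problem with the following property for the class $f(x)=wx$, $w\in\mathbb R$. For every rule that selects a model $\hat f$ in this class from $T$ training points, some distribution gives*

$$\mathrm{Reg}(y_{\hat f})\ge\tfrac1{20}\,e^{-O(T/N)}.$$

If the batch is at least as large as the training set, this bound stays away from zero as $T\to\infty$. On the same problems, the predictor of Theorem 3 has regret $O(\sqrt{\log T/T})$.

## 4. Conclusion

For sampled data points and discrete decisions, coupling does not change which model classes generalize, once a single cardinality constraint is present. It does change the rate, and it can defeat every method that fixes its weights in advance. A suitably calibrated predictor attains the optimal rates for linear models, up to logarithms, without knowing the allocation problem.

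The feasible set may depend on a limited number of customer segments (Remark 1), while Illustration 1 shows what goes wrong when the problem is tailored to individual points. Locating the boundary between these cases remains open. So does the sharp exponent in Theorem 4.

# Appendix

## A. Omitted Proofs

We use two standard facts. By the Sauer–Shelah lemma, a family of VC dimension $V$ has at most $(n+1)^V$ traces on $n$ points. Next, let $\zeta_1,\dots,\zeta_n$ be independent, and let a class of functions bounded by $1$ have at most $J$ distinct value vectors on any $n$ points. Symmetrization gives

$$\mathbb E\sup_g\Big|\frac1n\sum_i\big(g(\zeta_i)-\mathbb Eg(\zeta_i)\big)\Big|\le2\sqrt{\frac{2\log(2J)}{n}}.\tag{1}$$

### A.1. Proof of Lemma 1

We write the left side as a sum of volumes of subsets of a cube, and then bound their overlap.

*Step 1: A change of variables.* For $u\in(0,1)$ not a multiple of $1/m$, put $b(u)=\lceil mu\rceil$. Let $\Psi(u)=\int_0^ug_{b(v)}\,dv$, so that $|\Psi|\le\alpha$. For $u,a\in[0,1]$, define

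$$\Phi(u,a)=u-a\Big[\lambda\big(\alpha-\Psi(u)\big)+\frac{2K}{m}\Big].$$

This function is continuous and increasing in $u$, with slope $1+\lambda ag_{b(u)}\in[1/2,3/2]$. It falls by at least $2/m$ when $a$ rises by $1/K$. Its values lie in an interval of length $1+2\lambda\alpha+2K/m$.

For $y\in\mathcal Y$, let $D_y$ be the image of $\{u\in(0,1)^N:y\in\mathcal S(b(u))\}$ under $u\mapsto(\Phi(u_n,y_n))_n$. The Jacobian is $\prod_n(1+\lambda y_ng_{b(u_n)})$. Hence the left side of the lemma equals $\sum_y\mathrm{vol}(D_y)$. It suffices to show that each $t\in\mathbb R^N$ lies in at most $(KN+1)^{m+1}$ of the sets $D_y$.

*Step 2: Signatures.* For $t\in\mathbb R$ and $l\in[K]$, let $\gamma(t,l)$ be the least $j\in\{0,\dots,m\}$ with $\Phi(j/m,(l-1)/K)\ge t$. Put $\gamma(t,l)=m$ if there is none. If $t=\Phi(u,k/K)$ and $b=b(u)$, then

$$\gamma(t,l)\le b-1\ \text{ for }l\le k,\qquad\gamma(t,l)\ge b\ \text{ for }l>k.\tag{2}$$

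Indeed, for $l\le k$,

$$\Phi\Big(\frac{b-1}m,\frac{l-1}K\Big)\ge\Phi\Big(\frac{b-1}m,\frac kK\Big)+\frac2m\ge t-\frac3{2m}+\frac2m>t.$$

For $l>k$ and $j\le b-1$, we have $\Phi(j/m,(l-1)/K)\le\Phi(j/m,k/K)<t$.

Now fix $t\in\mathbb R^N$. Define the *signature* of $y$ by

$$\sigma_j(y)=\#\{(n,l):l\le Ky_n,\ \gamma(t_n,l)=j\},\qquad j=0,\dots,m.$$

There are at most $(KN+1)^{m+1}$ signatures.

*Step 3: Exchange.* Suppose that $t\in D_y\cap D_{y'}$ and that $y,y'$ have the same signature. We show that $y=y'$.

Write $t_n=\Phi(u_n,y_n)$ and $y=y^*(s)$, with $s$ compatible with $b=b(u)$. Compatibility gives numbers $q_0\le\dots\le q_m$ with $q_{b_n-1}\le s_n\le q_{b_n}$ for all $n$. By (2), $q_{\gamma(t_n,l)}\le s_n$ for $l\le Ky_n$, and $q_{\gamma(t_n,l)}\ge s_n$ for $l>Ky_n$. Summing over the units added and removed in passing from $y$ to $y'$,

$$K\,s^\top(y'-y)\le\sum_{j=0}^mq_j\big(\sigma_j(y')-\sigma_j(y)\big)=0.$$

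Since $y=y^*(s)$, it follows that $c_0(y)\le c_0(y')$, and that in the case of equality $y$ comes no later than $y'$ in the tie-breaking order. This conclusion does not involve $s$. It also holds with $y$ and $y'$ interchanged, so $y=y'$. □

### A.2. Proof of Proposition 1 and Theorem 1

We may assume $\varepsilon_N\le1$. Take $m=\lceil\sqrt{KN/(V\log N)}\rceil$ in general, and $m=\lceil\sqrt{KN/\log N}\rceil$ for $\mathcal F_p$. Put $M=mN^2$. Then $\log(M+1)$ and $\log(KN+1)$ are both $O(\log N)$.

*Step 1: A finite pool.* Draw a pool of $M$ independent copies $(x_i,r_i)$. Independently, draw $I=(I_1,\dots,I_N)$ uniformly from $[M]^N$. The event $\mathcal E$ that these indices are distinct has probability at least $1/2$. Conditional on $\mathcal E$, the selected points have the law in the proposition.

For $f\in\mathcal F$, sort the pool by increasing $f(x_i)$, breaking ties by index, and cut it into $m$ equal blocks. For $f=\phi(w^\top x)\in\mathcal F_p$, sort by $w^\top x_i$ instead. This gives a labeling $\beta:[M]\to[m]$, and the scores $(f(x_{I_n}))_n$ are compatible with $\beta(I)=(\beta(I_n))_n$.

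The union of the first $j$ blocks has the form

$$\{i\le i_0:f'(x_i)\le t\}\cup\{i>i_0:f'(x_i)<t\},\qquad f'\in\mathcal F.\tag{3}$$

There are at most $(M+1)^{2V+1}$ such sets. The number of labelings is therefore at most $\Pi=(M+1)^{(2V+1)m}$. For $\mathcal F_p$, the order is determined by which differences $x_i-x_{i'}$ lie in a halfspace through the origin, so we may take $\Pi=(M^2+1)^p$.

Let $\hat\alpha$ be the maximum of $|M^{-1}\sum_{i\in S}r_i|$ over sets $S$ of the form (3). The hypothesis extends to strict level sets by taking limits. For fixed $(f',t,i_0)$, this average thus has expectation at most $\alpha$ in absolute value. Applying (1) to $\zeta_i=(i,x_i,r_i)$ gives

$$\mathbb E\hat\alpha\le\alpha+O\big(\sqrt{V\log N}/N\big).\tag{4}$$

*Step 2: An exponential moment.* Condition on the pool. Let $Z=\sup_f|\sum_nr_{I_n}(y_f)_n|$, where $y_f$ is computed on the selected points. Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$, every $\lambda\in(0,1/2]$ satisfies

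$$e^{\lambda Z-\lambda^2N}\le\sum_{\pm}\sum_\beta\sum_{y\in\mathcal S(\beta(I))}\prod_n(1\pm\lambda y_nr_{I_n}).$$

For fixed $\beta$, the vector $\beta(I)$ is uniform on $[m]^N$. Given this vector, the $r_{I_n}$ are independent, and their means are the block averages of $r$. These averages satisfy the hypothesis of Lemma 1 with $\hat\alpha$. Applying that lemma, and paying a factor $2$ to condition on $\mathcal E$,

$$\mathbb E[e^{\lambda Z}\mid\text{pool},\mathcal E]\le\exp\big(H+\lambda^2N+2\lambda\hat\alpha N\big),$$

where

$$H=\log(4\Pi)+(m+1)\log(KN+1)+\frac{2KN}{m}.$$

Jensen's inequality with $\lambda=\sqrt{H/N}$ yields

$$\mathbb E[Z/N\mid\mathcal E]\le2\,\mathbb E\hat\alpha+2\sqrt{H/N}.\tag{5}$$

If this $\lambda$ exceeds $1/2$, then (5) holds because $Z\le N$.

Our choices of $m$ give $H\lesssim\sqrt{KVN\log N}$ in general, and $H\lesssim p\log N+\sqrt{KN\log N}$ for $\mathcal F_p$. With (4), this proves the proposition.

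Theorem 1 is the case $r_n=(\tilde z_n-\check z_n)/2$, for which $\alpha=0$. □

**Remark 1.** Suppose the features include a segment label with $G$ values, and the joint problem depends arbitrarily on the $N$ labels. The general bound of Theorem 1 then holds with $GV$ in place of $V$. Condition on the labels and use one pool per segment. In Lemma 1, require compatibility only within segments, and use separate $g_j$, $q_j$ and $\sigma_j$ for each segment. This raises $\Pi$ and the number of signatures to the power $G$, and multiplies the error in (4) by at most $G$. Now choose $m$ with $GV$ in place of $V$.

### A.3. Proof of Theorem 2

Theorem 1 shows that statement 1 implies statement 2, which contains statement 3.

Suppose $V=\infty$. Let $x$ be uniform on $N^2$ points shattered by the level sets, and let $\tilde z$ be an independent uniform sign, so that $\check z=0$. With probability at least $1/2$, the sampled features are distinct. Every subset of size $\lfloor N/2\rfloor$ is then cut out by a level set, and so is the unique optimum for some $f$. The largest sum of signs over such subsets has expectation $N/2-O(\sqrt N)$. Hence $\Delta\ge1/4-o(1)$, and statement 3 fails. □

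### A.4. Proof of Theorem 3

The next lemma is a version of known forecasting results (Okoroafor et al. 2025, Noarov et al. 2025). We prove it in a form that also serves Theorem 4.

**Lemma 2.** *Let $\tilde z\in[-1,1]^d$, and let $\mathcal F$ take values in $\mathbb R^d$. Let $\mathcal B$ be a family of subsets of $\mathbb R^d$. Suppose that $\mathcal B$ and $\{f^{-1}(B):f\in\mathcal F,B\in\mathcal B\}$ each have at most $(n+1)^D$ traces on any $n$ points, with $D\ge1$. From $T$ training points one can construct a randomized predictor $h$ with values in $[-1,1]^d$ such that*

$$\alpha(h):=\max_{a\in[d]}\ \sup_{B\in\mathcal B,\ g\in\mathcal F\cup\{h\}}\big|\mathbb E_{x,\tilde z,\omega}\big[(\tilde z_a-h_a)\mathbf 1\{g\in B\}\big]\big|$$

*satisfies $\mathbb E\,\alpha(h)\lesssim\sqrt{Dd\log T/T}$.*

*Proof of Lemma 2.* Let $n=\lfloor T/2\rfloor$. Keep one set $S=f^{-1}(B)$ for each trace on the first $n$ training points. Apply (1) to symmetric differences of two such preimages. It shows that the largest probability with which a set $f^{-1}(B)$ differs from its representative has expectation $O(\sqrt{D\log T/T})$. It therefore suffices to control the representatives and the events $\{h\in B\}$.

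Let $\Gamma=\{-1,-1+2/n,\dots,1\}^d$. The *tests* are the functions $\psi(x,v)=\pm e_a\mathbf 1_S(x)$ for representatives $S$, and $\psi(x,v)=\pm e_a\mathbf 1_B(v)$ for $B\in\mathcal B$, where $v\in\Gamma$. The number $J$ of distinct tests satisfies $\log J\lesssim Dd\log T$.

Process the next $n$ points in order, running exponential weights over the tests with the gains defined below. Let $\bar\psi_i$ be the weighted average test before round $i$, so that $\|\bar\psi_i\|_1\le1$. Every $z\in[-1,1]^d$ is within $1/n$ of $\Gamma$ in the supremum norm. The minimax theorem therefore gives, for each $x$, a distribution $Q_i(\cdot\mid x)$ on $\Gamma$ with

$$\sum_vQ_i(v\mid x)\,\bar\psi_i(x,v)^\top(z-v)\le1/n\qquad\text{for all }z\in[-1,1]^d.$$

Give test $\psi$ the gain

$$\ell_i(\psi)=\sum_vQ_i(v\mid x_i)\,\psi(x_i,v)^\top(\tilde z_i-v)\in[-2,2].$$

The weighted average gain is at most $1/n$ in each round. Exponential weights has regret $O(\sqrt{n\log J})$ for bounded gains (Cesa-Bianchi and Lugosi 2006). Hence $\max_\psi\sum_i\ell_i(\psi)\lesssim\sqrt{n\log J}$.

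Let $h$ choose $i$ uniformly from $[n]$ and draw its prediction from $Q_i(\cdot\mid x)$. For every test,

$$\mathbb E_{x,\tilde z,\omega}\big[\psi(x,h)^\top(\tilde z-h)\big]=\frac1n\sum_i\mathbb E[\ell_i(\psi)\mid\text{earlier points}].$$

By the Azuma–Hoeffding inequality and a union bound, the largest difference between the right side and $n^{-1}\sum_i\ell_i(\psi)$ has expectation $O(\sqrt{\log J/n})$. □

To prove the theorem, apply Lemma 2 with $d=1$, $D=V$ and $\mathcal B=\{(-\infty,t]:t\in\mathbb R\}$. Condition on the training set, and put $r=\tilde z-\hat z$ on the new batch. We use the comparison of Gopalan et al. (2023): since $C(y_h;\hat z)\le C(y_f;\hat z)$,

$$C(y_h;\tilde z)-C(y_f;\tilde z)\le\frac1N\,r^\top(y_h-y_f).\tag{6}$$

If $s$ and $s'$ differ only in coordinate $n$, adding their optimality inequalities gives $(s_n-s_n')(y_n^*(s)-y_n^*(s'))\le0$. Fix $g\in\mathcal F\cup\{h\}$ and condition on all other points and their seeds. Then $(y_g)_n$ is a nonincreasing function of the score of point $n$, with values in $[0,1]$. It is thus a mixture of indicators of level sets of $g$ and their limits. Hence $|\mathbb E[r_n(y_g)_n]|\le\alpha(h)$, and (6) gives $\mathrm{Reg}(y_h)\le2\,\mathbb E\alpha(h)$.

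Next, regard $(x_n,\omega_n)$ as the features. Apply Proposition 1 to $r/2$, once with $\mathcal F$ and once with the class $\{h\}$, which has level dimension $1$. This gives

$$\mathbb E\sup_{g\in\mathcal F\cup\{h\}}\frac{|r^\top y_g|}N\lesssim\mathbb E\alpha(h)+\varepsilon_N.$$

This is the last claim of the theorem. With (6), it also bounds the hindsight regret. □

### A.5. Proof of Theorem 4

If $V=\infty$, restrict every point to a pair of options whose difference class has infinite level dimension, and apply the argument of A.3. Assume from now on that $V<\infty$.

A *box* is a set $\{s\in\mathbb R^d:s_a-s_b\in I_{ab}\text{ for all }a<b\}$, where the $I_{ab}$ are intervals. Boxes have at most $(n+1)^{Vd^2}$ traces on $n$ points, and so do their preimages under $\mathcal F$. For a price vector $\pi\in\mathbb R^d$, define the *sectors*

$$R_a(\pi)=\{s:s_a-\pi_a\ge s_b-\pi_b\text{ for all }b\},\qquad a\in[d].$$

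Each sector is a box. The next lemma constructs a weak net for tropical convexity, by the method of Moran and Yehudayoff (2020).

**Lemma 3.** *Let $P$ be a finitely supported probability measure on $\mathbb R^d$, and let $\delta\in(0,1)$. There is a list of at most $(d^2/\delta+2)^{d(d-1)}$ price vectors such that every set $W$ with $P(W)\ge\delta$ meets all $d$ sectors of some listed vector.*

*Proof of Lemma 3.* Let $k=\lceil d^2/\delta\rceil$. Give each $\pi$ the code $(\lfloor kP\{s_a-s_b\ge\pi_a-\pi_b\}\rfloor)_{a\ne b}$, and list one vector for each code that occurs. Parallel halfspaces are nested, so two vectors with the same code satisfy $P(R_a(\pi)\setminus R_a(\pi'))<d/k\le\delta/d$.

Given $W$, consider the function

$$\pi\mapsto\sum_{s\in W}P(s)\Big[\max_b(s_b-\pi_b)+\frac1d\sum_b\pi_b\Big].$$

It is convex and piecewise linear. It is bounded below, because a maximum is at least an average. So it has a minimizer $\pi$. Its directional derivative there along $-e_a$ is $P(W\cap R_a(\pi))-P(W)/d$, which must be nonnegative. Every sector of $\pi$ thus contains mass at least $\delta/d$ of $W$. The listed vector with the same code has the required property. □

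We now prove an analogue of Proposition 1. Let $(x_n,r_n)$ be independent and identically distributed, with $r_n\in[-1,1]^d$. Suppose that $|\mathbb E[r_{na}\mathbf 1\{f(x_n)\in B\}]|\le\alpha$ for all $a$, $f$ and boxes $B$. Put $\eta=\alpha+\sqrt{V\log N/N}$. We claim that

$$\mathbb E\sup_f\frac1N\Big|\sum_nr_{n,(y_f)_n}\Big|=O_d(\eta^{2\kappa}).\tag{7}$$

We may assume $\eta<1$. Let $\epsilon\in(0,1)$, to be chosen below.

*Step 1: Prices.* Use a pool of $M=N^2$ points, as in A.2. Let $\hat\alpha$ be the supremum of $|M^{-1}\sum_ir_{ia}\mathbf 1\{f(x_i)\in B\}|$. By (1), $\mathbb E\hat\alpha=O_d(\eta)$. Condition on the pool.

For each $f$, apply Lemma 3 to the empirical law of $f(x_i)$, with $\delta=\epsilon/[d(d/\epsilon+1)^d]$. For each $a$, add a price vector whose sector $a$ contains all the scores. After padding, this gives $\pi^1,\dots,\pi^m$, where $m=O_d(\epsilon^{-d^3})$ does not depend on $f$.

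The *pattern* of $f$ is the array of sets $R_{aj}=\{i:f(x_i)\in R_a(\pi^j)\}$. There are at most $\Pi=(M+1)^{Vd^3m}$ patterns.

*Step 2: A transportation problem.* Fix a pattern and $\lambda\in(0,1/2]$. Put $\rho_{ai}=(1+\lambda r_{ia})/M$. Over flows $\varphi_{aij}\ge0$, allowed only when $i\in R_{aj}$, consider

$$\min\sum_j\nu_j\quad\text{s.t.}\quad\sum_j\varphi_{aij}=\rho_{ai}\ \ \forall a,i,\qquad\sum_i\varphi_{aij}\le\nu_j\ \ \forall a,j.$$

The added prices make this feasible. By linear programming duality, its value is the maximum of $\sum_{a,i}\rho_{ai}\psi_a(i)$, where

$$\psi_a(i)=\min\{\chi_{aj}:i\in R_{aj}\},\qquad\chi\ge0,\qquad\sum_a\chi_{aj}\le1\ \ \forall j.$$

Group the pool by the vector $(\lfloor d\psi_a(i)/\epsilon\rfloor)_a$. There are at most $(d/\epsilon+1)^d$ groups. Those of mass below $\delta$ contribute at most $\epsilon$ in total to $M^{-1}\sum_{a,i}\psi_a(i)$. Every other group meets all of $R_{1j},\dots,R_{dj}$ for some $j$. Each of its members therefore satisfies

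$$\sum_a\psi_a(i)\le\sum_a\chi_{aj}+\epsilon\le1+\epsilon.$$

Hence $M^{-1}\sum_{a,i}\psi_a(i)\le1+2\epsilon$.

Take any $f$ with this pattern. The signs of $s_a-s_b-(\pi^j_a-\pi^j_b)$ partition $\mathbb R^d$ into at most $L=(2m+1)^{d^2}$ boxes. Each $\psi_a$ takes values in $[0,1]$ and is constant on the preimage of each box. So $M^{-1}\sum_{a,i}r_{ia}\psi_a(i)\le dL\hat\alpha$. An optimal flow thus has

$$\sum_j\nu_j\le1+2\epsilon+\lambda dL\hat\alpha.\tag{8}$$

*Step 3: Packing.* Take disjoint intervals $\Omega_j$ of lengths $\nu_j$. For each $a$ separately, place disjoint pieces of lengths $\varphi_{aij}$ inside $\Omega_j$. Let $E_{ai}$ be the union of these pieces over $j$. It has length $\rho_{ai}$.

Consider all pairs $(y,I)$ such that $y=y^*((f(x_{I_n}))_n)$ for some $f$ with the fixed pattern. Attach to each pair the set $\prod_nE_{y_n,I_n}$, whose volume is $M^{-N}\prod_n(1+\lambda r_{I_n,y_n})$.

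Fix $t$ with $t_n\in\Omega_{j_n}$ for all $n$. Let the signature of $y$ count the $n$ with $(j_n,y_n)=(j,a)$, for each $(j,a)$. Suppose the sets of $(y,I)$ and $(y',I')$ both contain $t$, and the signatures agree. Use the scores and prices of a model that produces $(y,I)$. Since $s_n\in R_{y_n}(\pi^{j_n})$,

$$\sum_n(s_{n,y_n'}-s_{n,y_n})\le\sum_n\big(\pi^{j_n}_{y_n'}-\pi^{j_n}_{y_n}\big)=0.$$

As in Step 3 of A.1, this inequality and its symmetric counterpart force $y=y'$. Then $I=I'$, because for each $a$ the sets $E_{ai}$ are disjoint.

Each $t$ is therefore covered at most $(N+1)^{dm}$ times. By (8),

$$\mathbb E_I\sum_y\prod_n(1+\lambda r_{I_n,y_n})\le(N+1)^{dm}(1+2\epsilon+\lambda dL\hat\alpha)^N,$$

where the sum is over the decisions produced by models with this pattern.

*Step 4: Conclusion.* Sum over patterns and over both signs of $r$, and argue as in Step 2 of A.2. With $H=\log(4\Pi)+dm\log(N+1)+2\epsilon N$, the left side of (7) is at most

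$$dL\,\mathbb E\hat\alpha+2\sqrt{H/N}=O_d\big(\epsilon^{-d^5}\eta+\sqrt\epsilon\big).$$

Taking $\epsilon=\eta^{2/(2d^5+1)}$ proves (7).

The bound on $\Delta$ follows with $r=(\tilde z-\check z)/2$. For the predictor, apply Lemma 2 to boxes. Applying (7) to $(\tilde z-\hat z)/2$, with the classes $\mathcal F$ and $\{h\}$, bounds the hindsight regret through the comparison (6).

Finally, fix the scores of all points except $n$. Each available option at $n$ has a best completion, which does not depend on $s_n$. The set of $s_n$ for which option $a$ is chosen is therefore a box. As in A.4, this gives $\mathrm{Reg}(y_h)\le2d\,\mathbb E\alpha(h)$. □

### A.6. Proof of Theorem 5

It suffices to obtain each term on a separate instance. Let $S$ be a sum of independent symmetric variables in $\{-1,0,1\}$, with variance $v\ge1$. Then $\mathbb ES^4\le v+3v^2\le4v^2$, and Hölder's inequality gives

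$$\mathbb E\max\{-S,0\}=\tfrac12\mathbb E|S|\ge\sqrt v/4.\tag{9}$$

*Step 1: The classical terms.* Take $\mathcal Y=\{0,1\}^N$ and $c_0=0$, and let $x$ be uniform on the $p$ unit vectors. If $\tilde z$ is an independent uniform sign, (9) with $v=N/p$ shows that the gap and the hindsight regret are at least $\frac14\sqrt{p/N}$.

Next let $\tilde z\in\{-1,1\}$ have mean $\delta\sigma_j$ at $x=e_j$, where $\delta=\frac14\sqrt{p/T}$ and $\sigma$ is uniform on $\{-1,1\}^p$. Two training laws that differ in one $\sigma_j$ have Kullback–Leibler divergence at most $3T\delta^2/p=3/16$. By Pinsker's inequality, each point is decided wrongly with probability at least $1/4$. The average regret is at least $\delta/4$. The hindsight regret is never smaller than the regret.

*Step 2: A coupled instance.* The remaining claims use three features, and any others are set to zero. Put

$$L=\big\lfloor\sqrt{N/(4K)}\big\rfloor,\qquad m=KL,\qquad\theta=\frac1{100}\sqrt{m/N}.$$

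Then $\sqrt{KN}/4\le m\le N/4$, so $\theta\ge(K/N)^{1/4}/200$.

Each point has a type $J_n$. It equals $0$ with probability $1/2$, and each of $1,\dots,m$ with probability $1/(2m)$. For a small $\epsilon>0$ and independent uniform signs $\xi_n$, set

$$\begin{aligned}x_n&=\Big(-\frac{m+J_n}{2m},\,-\epsilon2^{J_n},\,0\Big),&\tilde z_n&=-\frac{m+J_n}{2m}&&\text{if }J_n\ge1,\\ x_n&=(0,0,1),&\tilde z_n&=\frac\theta4+\frac{\xi_n}2&&\text{if }J_n=0.\end{aligned}$$

The true outcome is linear, with weights $(1,0,\theta/4)$.

Form $L$ *control groups* of $2m$ indices each, numbered $\ell=0,\dots,L-1$. They use at most $N/2$ indices. From the rest, form $m$ *display groups* $D_1,\dots,D_m$ of size $\lfloor N/(2m)\rfloor$. All remaining decisions are fixed at $0$.

A point $n$ of control group $\ell$ has $K$ *units*. Unit $l\in[K]$ has *address* $\ell K+l$, and is *active* if $l\le Ky_n$. Let $\beta_j(y)\in\{0,1\}$ be the parity of the number of active units with address $j$, and put $A(y)=\sum_{j=1}^m2^j\beta_j(y)$. The coupling constraints and the known cost are

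$$y_n\ge\beta_j(y)\ \ (n\in D_j),\qquad c_0(y)=\frac1K\Big[\sum_{\text{active units}}\frac{m+\text{address}}{2m}+\epsilon A(y)^2\Big].$$

Ties are broken first in favor of smaller $\sum_ny_n$.

*Step 3: One weight controls many parities.* For $w=(1,\tau,0)$, the estimated cost is

$$\frac{U(y)}{2mKN}+\frac{\epsilon}{KN}\big(A(y)^2-\tau W(y)\big),$$

where

$$U(y)=\sum_{\text{active units}}(m+\text{address})-K\sum_{n:J_n\ge1}(m+J_n)y_n,\qquad W(y)=K\sum_{n:J_n\ge1}2^{J_n}y_n.$$

The function $U$ is integer valued. We may therefore fix $\epsilon$ so small that, for every sample and every $\tau\in[0,2^{m+2}]$, the optimizer first minimizes $U$ and then minimizes $A^2-\tau W$. We also require $\epsilon4^{m+1}\le\theta/4$.

In a minimizer of $U$, a unit of point $n$ is active if its address is below $J_n$, inactive if it is above, and *free* if they are equal. Display points of positive type have $y_n=1$.

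In the control group containing address $j$, let $k_j$ count the points of type $j$, and let $o_j$ count those of type at least $j$. Put $\bar\beta_j=o_j\bmod2$ and $\bar A=\sum_j2^j\bar\beta_j$. Suppose that $e_j\in\{0,\dots,k_j\}$ free units with address $j$ are left inactive. Then $\beta_j\equiv\bar\beta_j-e_j\pmod2$, so $e_j\ge\bar\beta_j-\beta_j$. On minimizers of $U$ we thus have, for a constant $W_0$ depending on the sample,

$$W=W_0-\sum_j2^je_j\le W_0-\bar A+A.\tag{10}$$

Call $j$ *good* if $k_j\ge1$ and $o_j$ is odd. Let $\beta^\circ$ be any binary vector that agrees with $\bar\beta$ outside the good addresses, and put $A^\circ=\sum_j2^j\beta_j^\circ$. The choice $e_j=\bar\beta_j-\beta_j^\circ$ has parities $\beta^\circ$ and gives equality in (10). For $\tau=2A^\circ$, inequality (10) gives

$$A^2-\tau W\ge(A-A^\circ)^2+\text{constant},$$

with equality at this choice. Every optimizer therefore has parities $\beta^\circ$. By the tie-breaking rule, each point of type $0$ in $D_j$ receives $y_n=\beta_j^\circ$.

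Many addresses are good. With $q=1/(2m)$ and $\rho=\mathbb P(J_n\ge j)\le1/2$,

$$\mathbb P(j\text{ good})=\frac{1-(1-2\rho)^{2m}}2-\frac{(1-q)^{2m}-(1-2\rho+q)^{2m}}2\ge\frac{1-e^{-1}}2>0.3.$$

*Step 4: Fitting the noise.* Let $D_j^0$ be the points of type $0$ in $D_j$. Put $D^0=\bigcup_jD_j^0$ and $S_j=\sum_{n\in D_j^0}\xi_n$. The $S_j$ are independent of the control groups, and have variance at least $\max\{1,N/(8m)\}$.

For good $j$, choose $\beta_j^\circ=\mathbf 1\{S_j<0\}$, and let $y^\circ$ be the resulting decision. By (9),

$$\mathbb E\big[C(y^\circ;\tilde z)-C(y^\circ;\check z)\big]=\frac1{2N}\sum_j\mathbb E[\beta_j^\circ S_j]\le-\frac{0.3\,m}{8N}\sqrt{\frac N{8m}}\le-\theta.$$

Thus $\Delta\ge\theta$, which completes part 1.

Let $C_*=\min_yU(y)/(2mKN)$. We have $C(y^\circ;\check z)\le C_*+\theta/2$, so

$$\mathbb E\,C(y^\circ;\tilde z)\le\mathbb EC_*-\theta/2.\tag{11}$$

Each active unit of a control point of type $0$ adds at least $m$ to $U-\min U$. This outweighs any gain from the noise of that point. Hence every feasible $y$ satisfies

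$$C(y;\check z)\ge C_*+\frac\theta{4N}\sum_{n\in D^0}y_n,\qquad C(y;\tilde z)\ge C_*+\frac1{2N}\sum_{n\in D^0}\xi_ny_n.\tag{12}$$

A rule that does not see the batch outcomes has expected cost at least $\mathbb EC_*$. By (11), its hindsight regret is at least $\theta/2$. This completes part 2.

*Step 5: Empirical optimization.* The EO decision $\hat y$ has empirical cost at most that of $y^\circ$. By (11) and (12),

$$\mathbb E\Big|\sum_{n\in D^0}\xi_n\hat y_n\Big|\ge N\theta.$$

Under any model, all points of type $0$ have the same score. The decision on $D_j^0$ is therefore constant: it is $1$ if this score is negative, and $\beta_j$ otherwise. Two applications of the Cauchy–Schwarz inequality give

$$N^2\theta^2\le\mathbb E\Big[\sum_{n\in D^0}\hat y_n\Big]\ \mathbb E\Big[\sum_{j:D_j^0\ne\emptyset}\frac{S_j^2}{|D_j^0|}\Big]\le m\,\mathbb E\sum_{n\in D^0}\hat y_n.$$

So $\mathbb E\sum_{n\in D^0}\hat y_n\ge10^{-4}N$, and (12) gives $\mathbb EC(\hat y;\check z)\ge\mathbb EC_*+10^{-4}\theta/4$.

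It remains to bound the true optimum. Start from a minimizer of $U$. In each control group, sort the decisions, pair consecutive ones, and lower the larger of each pair to the smaller. This makes every parity zero. It removes at most $K$ units per group, and each removal raises $U$ by at most $m$. We may now set $y_n=0$ on $D^0$. Thus

$$\min_yC(y;\check z)\le C_*+\frac L{2N}\le C_*+\frac1{4\sqrt N}.$$

Since $\theta\ge N^{-1/4}/200$, part 3 follows for large $N$. □

### A.7. Proof of Proposition 2

Let $x$ be Bernoulli with mean $\theta$, and let $\tilde z=1-2x$. Put $\eta=10/\sqrt N$ and $\rho=(1+\eta)/(1-\eta)$. We use the two means $\theta_0=1/2$ and $\theta_1=\rho^2/2$.

The feasible decisions are:

- the zero vector, with $c_0=0$;
- the nonzero binary vectors supported on the first $N/2$ points, called *pilots*, with $c_0=1$;
- the all-ones vector, with $c_0=1+\rho$.

Ties favor smaller support. Let $S$ and $S'$ count the points with $x_n=1$ in the two halves. At weight $w=-v$, a pilot is chosen exactly when $vS>1$ and $vS'\le\rho$. It then selects exactly the $S$ points of the first half with $x_n=1$.

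The three possible costs are $0$, $(1-S)/N$ and $(1+\rho+N-2S-2S')/N$. Under either mean, uniformly in $w$, the expected cost is therefore

$$-\tfrac14\,\mathbb P(\text{a pilot is chosen})+O(N^{-1/2}).$$

By Chebyshev's inequality, with probability at least $0.96$ both $2S/(\theta N)$ and $2S'/(\theta N)$ lie in $(1-\eta,1+\eta)$. On this event, the weight with $v\theta N/2=1/(1-\eta)$ yields a pilot. On the same event, a pilot requires

$$\frac1{1+\eta}<\frac{v\theta N}2<\frac\rho{1-\eta}.$$

The endpoints have ratio $\rho^2$, so the resulting intervals for $v$ under $\theta_0$ and $\theta_1$ are disjoint. For large $N$, a weight outside the correct interval has regret at least $0.92/4-o(1)\ge1/5$.

The two training laws have Kullback–Leibler divergence $D\le4T(\theta_1-\theta_0)^2=O(T/N)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $\frac12e^{-D}$ (Tsybakov 2009). Under one of the two laws, the selected weight thus misses the correct interval with probability at least $\frac14e^{-D}$. Its regret is at least $\frac1{20}e^{-D}$. □
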